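# One Reduction for the Complexity of Combining Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief networks contributed by different experts may disagree about the directions of arcs, and must then be rearranged before they can be merged. Matzkevich and Abramson showed that optimal rearrangement is *NP*-hard, whether one counts reversed arcs or newly generated arcs, and whether one network or both may be changed. Their argument uses five reductions, two of which rely on quadratic amounts of padding per arc or vertex. This paper obtains all of these results from a single reduction with no padding. From a graph on $n$ vertices we build two networks on $2n+2$ vertices for which every one of the optima equals the size of a minimum vertex cover.

## 1 INTRODUCTION

Suppose that two experts describe the same variables by belief networks (BN's), and that a user wants a single network that accommodates both. The obvious candidate for its structure is the union of the two underlying directed acyclic graphs (DAGs). That union may contain directed cycles. Arc-reversal operations can remove the cycles, but they also generate arcs, and so make the combined network harder to quantify and to use. It is natural to ask for the cheapest way of making the union acyclic.

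The main result of Matzkevich and Abramson [5] is that seven versions of this question are *NP*-hard. Five are their Theorems 4–8, and the other two appear in the remarks after their Theorems 5 and 6. This paper proves all seven at once. The only outside result used is the *NP*-completeness of vertex cover.

## 2 THE GENERAL APPROACH

We give each vertex of an undirected graph two copies, and turn each edge into a directed cycle through the four copies of its endpoints. Any rearrangement must reverse an arc of every such cycle, so the *tails* of the reversed arcs identify a vertex cover. To account for generated arcs as well, we give each DAG one extra vertex, its root. Reversing a cycle arc then forces a new arc between its tail and the root.

This accounting does not depend on which DAG contains the reversed arc, and that is the main source of the simplification. In [5], the problems that allow changes to both DAGs are handled by padding the second DAG until no optimal solution can afford to touch it. Here a solution may touch either DAG, since it reveals a vertex cover in any case.

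## 3 PREVIOUS WORK

The operations that we need come from Shachter [7] and from [5]. Two vertices are *adjacent* if an arc joins them in either direction. To *flip* an arc $(x,y)$ is to replace it by $(y,x)$ and do nothing else.

**Definition 1** *Let $(x,y)$ be an arc of a DAG that contains no other directed path from $x$ to $y$. The* arc-reversal *of $(x,y)$ flips it, makes every former parent of $x$ a parent of $y$ as well, and makes every former parent of $y$ other than $x$ a parent of $x$ as well.*

If a sequence of arc-reversals transforms $D$ into $D'$, an arc of $D'$ is *new* when its endpoints are not adjacent in $D$.

The proofs in [5] start from the minimum feedback arc set problem, **MFAS**. With the problem names recalled in Section 5, and with $\propto_p$ denoting polynomial-time reducibility, they run

$$\mathbf{MFAS}\propto_p\mathbf{MRS}\propto_p\mathbf{DMRS}\propto_p\mathbf{2DMRS},\qquad \mathbf{MRS}\propto_p\mathbf{MNAS}\propto_p\mathbf{2MNAS}.$$

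The first step is the standard equivalence between minimum feedback arc sets and minimum reversing sets (on which see [1]). The steps to **DMRS** and **MNAS** subdivide every arc. The step to **2DMRS** replaces each arc of the second DAG by $|V|^2$ paths, and the step to **2MNAS** gives each vertex $|V|^2$ extra parents. We know of no other proof of this group of results. Peña [6], building on [2], later proved that finding a consensus structure with the fewest *parameters* is *NP*-hard for three input DAGs. That is a different objective, and we do not treat it here.

Two ingredients of our construction are borrowed. Apart from its roots, our digraph is the one that Karp [4] used to reduce vertex cover to feedback arc set. The use of an extra parent to make a reversal generate an arc comes from the proof of Theorem 7 in [5]. What we add is the observation that Karp's digraph is already the union of two suitable DAGs, and that counting by tails lets one root per DAG serve for all seven problems.

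A *vertex cover* of a simple undirected graph $G$ is a set of vertices that meets every edge. Let $\tau(G)$ be the smallest size of such a set.

**Theorem 1** [4, 3] *Given $G$ and an integer $k$, it is NP-complete to decide whether $\tau(G)\le k$.*

## 4 FURTHER THEORETICAL DEVELOPMENT

A sequence of arc-reversals may reverse one arc many times, and may reverse arcs that it generated earlier. Each step, however, removes only the arc that it flips. Adjacent vertices therefore stay adjacent. This gives the one lemma that we need, an arc-reversal counterpart of the familiar invariance of head-to-head meetings among equivalent DAGs [8].

**Lemma 1** *Let $(x,y)$ and $(r,y)$ be distinct arcs of a DAG. After any sequence of arc-reversals that reverses $(x,y)$ at some step, $x$ and $r$ are adjacent.*

**Proof.** Consider the first step that reverses either of the two arcs. Just before it, $x$ and $r$ are both parents of $y$, so the step makes one of them a parent of the other. They remain adjacent from then on. □

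## 5 COMPLEXITY ANALYSIS

We now state the problems of [5]. The first is **MRS**: *given a digraph, make it acyclic by flipping a smallest set of arcs.* In the other six, the input is a pair of DAGs $D_1=(V,\vec E_1)$ and $D_2=(V,\vec E_2)$, and the task is to make their union acyclic at least cost.

| Operation | Cost | Only $D_1$ may change | Both may change |
|---|---|---|---|
| flipping a set of arcs | size of the set | **DMRS** | **2DMRS** |
| a sequence of arc-reversals | number of steps | **SEQ** | **2SEQ** |
| a sequence of arc-reversals | number of new arcs | **MNAS** | **2MNAS** |

Each arc-reversal acts within one of the two DAGs, and we write $D_1',D_2'$ for the results. The problems in the middle row are unnamed in [5].

**Theorem 2** *The problems* **MRS**, **DMRS**, **2DMRS**, **SEQ**, **2SEQ**, **MNAS** *and* **2MNAS** *are all NP-hard.*

**Proof.** Let $G=(N,F)$ be a simple undirected graph. Let $V$ consist of two roots $r_1,r_2$ and two copies $v_1,v_2$ of each $v\in N$. Put

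$$
\begin{aligned}
\vec E_1&=\{(v_1,v_2)\mid v\in N\}\ \cup\ \{(r_1,v_2)\mid v\in N\},\\
\vec E_2&=\{(u_2,v_1),(v_2,u_1)\mid \{u,v\}\in F\}\ \cup\ \{(r_2,v_1)\mid v\in N\}.
\end{aligned}
$$

Each $D_i=(V,\vec E_i)$ is acyclic, because none of its vertices has both a parent and a child. For **MRS**, the instance is $D_1\cup D_2$. The construction takes polynomial time, so by Theorem 1 it suffices to show that each of the seven optima equals $\tau(G)$.

*A vertex cover $C$ gives a solution of cost $|C|$.* Leave $D_2$ alone, and reverse $(v_1,v_2)$ in $D_1$ for each $v\in C$. The only other arc of $D_1$ that touches $v_1$ or $v_2$ is $(r_1,v_2)$. Each reversal is therefore legal, generates exactly the arc $(r_1,v_1)$, and affects no arc at a copy of another vertex. In all, there are $|C|$ steps and $|C|$ new arcs.

To see that $D_1'\cup D_2$ is acyclic, arrange $V$ in five blocks:

$$\{r_1,r_2\},\quad \{v_2\mid v\in C\},\quad \{v_1\mid v\notin C\},\quad \{v_2\mid v\notin C\},\quad \{v_1\mid v\in C\}.$$

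Arcs from the roots lead to later blocks. So does the arc between $v_1$ and $v_2$, whether or not $v\in C$. Any remaining arc is $(u_2,v_1)$ for some edge $\{u,v\}$, and it leads to a later block because $u\in C$ or $v\in C$. Merely flipping the same $|C|$ arcs produces a subgraph of this acyclic union, so the bound holds for all seven problems.

*Any solution gives a vertex cover no larger than its cost.* Fix a solution to any of the problems. Call an arc of $\vec E_i$ *turned* if the solution flips it, or reverses it in $D_i$ at some step. Arcs that are not turned survive into the final, acyclic digraph. Let

$$C=\{v\in N\mid v_1\text{ or }v_2\text{ is the tail of a turned arc}\}.$$

For each edge $\{u,v\}$, the cycle

$$u_1\to u_2\to v_1\to v_2\to u_1$$

of $D_1\cup D_2$ must contain a turned arc. Hence $C$ is a vertex cover.

For each $v\in C$, choose a turned arc $(v_i,y)$. The chosen arcs are distinct, so the solution makes at least $|C|$ flips or steps. It remains to count new arcs in **MNAS** and **2MNAS**. By construction, both $(v_i,y)$ and $(r_i,y)$ belong to $\vec E_i$. By Lemma 1, $v_i$ and $r_i$ are adjacent in $D_i'$. They are adjacent in neither input DAG, so the arc joining them is new. Different members of $C$ give different pairs $\{v_i,r_i\}$, and there are thus at least $|C|$ new arcs. □

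The statement of **2MNAS** in [5] does not say whether new arcs are counted in each DAG separately or in the union. The proof covers both readings, because in both directions it counts distinct pairs of vertices that are adjacent in neither input.

## 6 SUMMARY

Every *NP*-hardness result that Matzkevich and Abramson proved for the combination of BN structures follows from one pair of DAGs, neither of which has a directed path of length two. A vertex cover tells us which arcs of the first DAG to reverse. Conversely, the tails of the arcs reversed by any solution identify a vertex cover, each member of which accounts for one unit of cost. The argument needs no theory of feedback arc sets, no subdivision or padding, and no analysis of the structure of optimal solutions. Like the theorems that it reproves, it concerns graphical costs. It does not address the question, left open in [5], of finding an ordering that preserves the largest number of independencies.
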